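# On the best outer approximations of non-dominated spanning trees with imprecise weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a graph with interval weights and $t$ non-dominated spanning trees. Davot, Destercke and Savourey approximate this set from outside by removing the impossible edges and fixing the necessary ones, which may leave $2^{\Omega(t)}$ trees. We determine how far this can be improved when any matroid on the same edge set may serve as the outer approximation. The worst-case number of bases is $t^{\Theta(\log\log t)}$. The lower bound holds for fan graphs with intervals of equal length. The upper bound is attained by a multigraph computable in polynomial time. When the input may be an arbitrary matroid, the answer is $t^{2\ln\ln t+O(1)}$, which is exact up to a polynomial factor.

## 1 Introduction

When edge weights are only known to lie in intervals, the natural candidates for a minimum spanning tree are the non-dominated trees. Yaman et al. [11] showed how to recognise the edges that occur in some of these trees (possible edges) or in all of them (necessary edges). Kasperski and Zieliński [6] treated matroids.

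Davot, Destercke and Savourey [1] study the enumeration of non-dominated trees, and [2] extends this study to matroids. Besides a branching algorithm, [1] considers an *outer approximation*, formed by the spanning trees that use only possible edges and contain all necessary ones. Its *reduce* method lists these trees and discards the dominated ones. This method was often the faster of the two exact methods in the experiments of [1], although the authors note that the number of candidates has no polynomial bound in the number $t$ of solutions.

The candidates are easy to list because they are the bases of a matroid. We ask whether a better matroid would give a polynomial bound. There are reasons to hope so. The bases that are optimal for *every* realization form a matroid when they exist, as shown by Merino and Soto [7]. The swapping property stated in [1, Lemma 2] would even make the non-dominated trees a matroid. That property fails, however (Example 1), and we measure how far from a matroid these trees can be.

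- For every large $t$, some fan graph with at most $t$ non-dominated trees forces every matroidal outer approximation to have at least $t^{(1-o(1))\log_2\log_2 t}$ bases (Theorem 1). For non-dominated bases of uniform matroids, the bound becomes $t^{2\ln\ln t-O(1)}$ (Theorem 2).
- For every matroid with $t\ge2$ non-dominated bases, some matroidal outer approximation has at most $t^{2\ln\ln t+31}$ bases (Theorem 3). For a graph, one can take a multigraph with at most $t^{5\ln\ln t+68}$ spanning trees (Theorem 4).

These bounds need no complexity assumption. The lower bounds concern outer approximations, and do not restrict enumeration methods of other kinds. We know of no earlier bounds for this question. Approximation by matroids from the inside, with an optimisation objective, is studied by de Vries and Vohra [10].

Section 2 sets up the problem and Section 3 gathers the counting tools. Section 4 gives the lower bounds, and Section 5 the algorithms that match them.

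## 2 Notations and problem description

### 2.1 Graphs and matroids

We use standard matroid terminology [9]. A matroid $M$ has a ground set $E$ of size $m$, and $M^*$ is its dual. A connected graph is identified with the matroid whose bases are its spanning trees. For an edge $e$ of a spanning tree $T$, the *cut-set induced by $T$ and $e$* consists of the edges joining the two components of $T-e$.

A *fan* consists of a path, the *rim*, and a vertex $o$ joined to each rim vertex by one *spoke*. We write $\log$ for the binary logarithm.

### 2.2 Imprecise weights

A function $\Omega$ gives each $e\in E$ an interval $[\underline\omega_e,\overline\omega_e]$. A *realization* picks one weight in each interval. A basis *dominates* another if it is strictly lighter in every realization. An element $f$ *dominates* $e$ if $\overline\omega_f<\underline\omega_e$. The set of non-dominated bases is denoted $\mathcal T(M,\Omega)$.

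For $A\subseteq E$, let $R_A$ be the realization that takes the lower bounds on $A$ and the upper bounds elsewhere. The following characterisation is standard (see [11,6]).

**Lemma 1.** *For a basis $T$, the following are equivalent.*

*(a) $T$ is non-dominated.*

*(b) There are no $e\in T$ and $f\notin T$ such that $f$ dominates $e$ and $T-e+f$ is a basis.*

*(c) $T$ has minimum weight under $R_T$.*

*Proof.* If (b) fails, then $T-e+f$ dominates $T$, so (a) implies (b). Condition (b) is the exchange criterion for optimality under $R_T$, so it implies (c). A basis that is minimum in some realization is not dominated. □

Call a set *closed* if it contains every element that dominates one of its members. By (b), a closed basis is non-dominated. In a uniform matroid the converse also holds.

### 2.3 Outer approximations

**Definition 1.** *An* outer approximation *of $(M,\Omega)$ is a matroid on $E$ in which every member of $\mathcal T(M,\Omega)$ is a basis. Its* size *is its number of bases.*

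The approximation of [1] is the special case in which impossible edges become loops and necessary edges become coloops.

**Example 1.** Take a fan with rim $v_0,\dots,v_q$, where $q\ge2$. Give the interval $[0,1]$ to the rim edges, $[1,2]$ to $ov_0$ and $ov_q$, and $[2,3]$ to the inner spokes.

If a non-dominated tree contains an inner spoke, no rim edge lies in the induced cut-set. The tree then consists of this spoke and the rim. The other non-dominated trees are the $q+2$ spanning trees of the outer cycle. Hence $t=2q+1$, every edge is possible, and none is necessary. The approximation of [1] therefore keeps all spanning trees. There are at least $2^q$ of them, since we may take $ov_0$ and join each further $v_i$ to either $o$ or $v_{i-1}$.

For $q=2$, the tree $\{ov_0,v_0v_1,ov_2\}$ is non-dominated, and no edge of the cut-set around $o$ dominates $ov_1$. Yet swapping $ov_1$ with its blocking edge $ov_0$ gives a dominated tree. So [1, Lemma 2] does not hold as stated. Our proofs use no result of [1,2].

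## 3 Preliminary results

### 3.1 Entering and leaving sets

In this subsection and in Section 5, we let $t=|\mathcal T(M,\Omega)|\ge2$ and assume that the $2m$ interval bounds are distinct. This loses no generality. Sort the bounds, placing lower bounds first in case of ties, and replace each by its position. Dominance between elements is unchanged, and so is $\mathcal T(M,\Omega)$ by Lemma 1.

Each $R_A$ now has a unique minimum basis $T_A$, and $\mathcal T(M,\Omega)=\{T_A\mid A\subseteq E\}$. An element belongs to $T_A$ exactly when it is not spanned by the elements lighter than it under $R_A$. Consequently,

$$A\subseteq B,\quad e\notin B\setminus A,\quad e\in T_B\quad\Longrightarrow\quad e\in T_A. \tag{1}$$

**Definition 2.** *A set is* entering *if it is contained in $T\setminus T_\varnothing$ for some $T\in\mathcal T(M,\Omega)$. It is* leaving *if it is contained in $T_E\setminus T$ for some such $T$.*

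For $A\subseteq E\setminus T_\varnothing$, put $\varphi(A)=T_A\setminus T_\varnothing$.

**Lemma 2.** *Let $A\subseteq E\setminus T_\varnothing$.*

*(a) We have $\varphi(A)\subseteq A$, with equality if and only if $A$ is entering.*

*(b) The set $\varphi(A)$ is a largest entering subset of $A$.*

*(c) There are at most $t$ entering sets, and each has at most $\log t$ elements.*

*Proof.* (a) By (1), $T_A\setminus A\subseteq T_\varnothing$, which gives the inclusion. If $A$ is contained in a non-dominated basis $T=T_T$, then (1) gives $A\subseteq T_A$. Conversely, $\varphi(A)$ is always entering.

(b) Let $I\subseteq A$ be entering. By (1), $T_A\cap T_\varnothing\subseteq T_I\cap T_\varnothing$. Hence $|\varphi(A)|\ge|\varphi(I)|=|I|$.

(c) By (a), the map $I\mapsto T_I$ is injective on entering sets. All subsets of an entering set $I$ are entering, so $2^{|I|}\le t$. □

Let $k\le\log t$ be the largest size of an entering set. For $1\le s\le k$, consider lists of $q$ entering sets, each of size at least $s$, in which no element occurs more than $c$ times. Let $D_s$ be the supremum of $q/c$ over such lists, so that $1\le D_s\le m$.

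The next lemma bounds $D_s$ by running the greedy algorithm on a random sample. This idea comes from the sampling lemma of Karger, Klein and Tarjan [5].

**Lemma 3.** *For $1\le s\le k$, we have $D_s/(1+\ln D_s)\le t^{1/s}$.*

*Proof.* Let $F$ be entering. Say that $e\notin T_\varnothing$ is *free for $F$* if it is not spanned by

$$\{f\mid f\text{ dominates }e\}\ \cup\ \{f\in F\mid\underline\omega_f<\underline\omega_e\}.$$

Suppose that $F=\varphi(A)$ and $e\in A$. Under $R_A$, the displayed set consists of elements lighter than $e$, and it includes all elements of $T_A$ lighter than $e$. So $e\in\varphi(A)$ if and only if $e$ is free for $\varphi(A)$.

Taking $A=F$ shows that every element of $F$ is free for $F$. Let $Q(F)$ be the set of the other free elements. Induction over the elements by increasing lower bound gives, for $A\subseteq E\setminus T_\varnothing$,

$$\varphi(A)=F\iff F\subseteq A\ \text{ and }\ A\cap Q(F)=\varnothing. \tag{2}$$

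Take a list as in the definition of $D_s$, with $D=q/c\ge1$. Apply (2) and Lemma 2(b) to $A=E\setminus(T_\varnothing\cup Q(F))$. They show that an entering set has at most $|F|$ elements outside $Q(F)$. Summing over the list gives $|Q(F)|\ge D(s-|F|)$.

Let $p=(1+\ln D)/D$. Then $p\le1$ and $(1-p)^D\le e^{-pD}\le p$. Put each element of $E\setminus T_\varnothing$ in $A$ independently with probability $p$. By (2),

$$\Pr[\varphi(A)=F]=p^{|F|}(1-p)^{|Q(F)|}\le p^s.$$

There are at most $t$ sets $F$, so $1\le tp^s$. The result follows by letting $D$ tend to $D_s$. □

Put $\psi(x)=x(1+\ln x)^2$ for $x\ge1$. This function is increasing and at least $1$. Comparison with an integral gives $\sum_{j\ge1}1/\psi(j)\le2$.

**Corollary 1.** $\displaystyle\prod_{s=1}^k\psi(D_s)\le t^{\ln\ln t+12}$.

*Proof.* The case $k=0$ is immediate. Otherwise, let $L=\log t\ge k$ and $y=1+\ln D_s$. Lemma 3 gives $y-1-\ln y\le(\ln t)/s$. Since $\ln y\le y/2$, we get $y\le2+2(\ln t)/s\le4L/s$. Thus $\psi(D_s)\le t^{1/s}(4L/s)^3$. Finally,

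$$\sum_{s=1}^k\frac1s\le1+\ln L\le\ln\ln t+1.5,\qquad\prod_{s=1}^k\frac{4L}{s}=4^k\frac{L^k}{k!}\le(4e)^L\le t^{3.5}.\qquad□$$

**Duality.** Give $M^*$ the intervals $[-\overline\omega_e,-\underline\omega_e]$. Its non-dominated bases are the complements of those of $M$, and its entering sets are the leaving sets of $M$. All the results above therefore hold for leaving sets, with $\varphi^*(A)=T_E\setminus T_{E\setminus A}$ for $A\subseteq T_E$. We write $k^*$ and $D_s^*$ for the corresponding parameters.

### 3.2 Counting the bases of an outer approximation

Let $N$ be a matroid on $E$. Let $X$ and $Y$ be disjoint sets such that $X$ is independent and $E\setminus Y$ is spanning. Define

$$N_Y=(N/X)|Y,\qquad N_X=(N^*/Y)|X.$$

If a basis $B$ of $N$ contains $X$, then $B\cap Y$ is independent in $N_Y$. If it avoids $Y$, then $X\setminus B$ is independent in $N_X$.

**Lemma 4.** *If $N_Y$ has $\alpha$ independent sets and $N_X$ has $\beta$, then $N$ has at least $\alpha\beta$ bases.*

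*Proof.* Let $I$ be independent in $N_Y$ and $J$ in $N_X$. In $N$, the set $(X\setminus J)\cup I$ is independent, and its superset $(E\setminus(Y\cup J))\cup I$ is spanning. Some basis $B$ lies between them. It satisfies $B\cap Y=I$ and $X\setminus B=J$, so distinct pairs give distinct bases. □

## 4 Lower bounds

Both constructions offer choices at many scales. In a non-dominated solution, the choices at different scales exclude one another. The exchange axiom forces a matroid to allow them together.

### 4.1 Spanning trees

Fix integers $h,q\ge1$ and put $\lambda=2^h$. For $0\le j\le h$, a *block of level $j$* is a set $K=\{a+1,\dots,a+2^j\}\subseteq\{1,\dots,\lambda\}$ such that $2^j$ divides $a$. There are $2\lambda-1$ blocks, and any two are nested or disjoint. For $0\le i\le\lambda$, let $\nu(i)$ be the largest $j\le h$ such that $2^j$ divides $i$.

We build a fan $G_{h,q}$ whose rim runs from $p_0$ to $p_\lambda$ and visits $p_0,p_1,\dots,p_\lambda$ in this order.

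- Each block $K$ has a set $X_K$ of $q^{|K|}$ rim edges.
- The rim from $p_{i-1}$ to $p_i$ consists of an edge $r_i$, followed by the edges of all sets $X_K$ with $\max K=i$.
- The spoke $op_i$ is called $c_i$.
- For each $x\in X_K$, the spoke to the end of $x$ nearer to $p_0$ is put in a set $Y_K$.

Every rim vertex has exactly one spoke, and $|Y_K|=q^{|K|}$. Let $X=\bigcup_KX_K$ and $Y=\bigcup_KY_K$. All intervals have length $W=2h+1$:

| Edge | Interval |
|---|---|
| $x\in X_K$, with $K$ of level $j$ | $[-j-W,\ -j]$ |
| $c_i$ | $[-\nu(i),\ W-\nu(i)]$ |
| $r_i$ | $[1+\nu(i-1)-W,\ 1+\nu(i-1)]$ |
| $y\in Y_K$, with $K$ of level $j$ | $[1+j,\ 1+j+W]$ |

The dominance relations are exactly the following, where $K$ has level $j$:

- every edge of $X$ dominates every edge of $Y$;
- the edges of $X_K$ dominate $c_i$ when $\nu(i)<j$;
- $r_i$ dominates the edges of $Y_K$ when $\nu(i-1)<j$.

**Lemma 5.** *The fan $G_{h,q}$ has at most $(36q)^\lambda$ non-dominated spanning trees.*

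*Proof.* Let $T$ be non-dominated. Call an edge *exceptional* if it lies in $X\setminus T$ or in $Y\cap T$. We show that distinct exceptional edges have disjoint blocks. Let $\sigma(i)$ be the spoke on the path of $T$ from $p_i$ to $o$. Let $K=\{a+1,\dots,b\}$ be a block of level $j$.

Suppose that $y\in Y_K\cap T$. The edges of $X$ and the edges $r_{a+2},\dots,r_b$ dominate $y$. By Lemma 1, none of them lies in the cut-set induced by $T$ and $y$. They connect the rim end of $y$ to $p_{a+1},\dots,p_b$. Hence $\sigma(i)=y$ for all $i\in K$.

Suppose that $x\in X_K\setminus T$. By Lemma 1, the cycle of $T+x$ has no edge dominated by $x$. It thus consists of two spokes $c_{a'}$ and $c_{b'}$, where $a'<b'$ are multiples of $2^j$, and the rim between them. Since $x$ lies between $p_{b-1}$ and $p_b$, we have $a'\le a$ and $b'\ge b$. So $T$ contains all rim edges between $p_a$ and $p_b$ except $x$. Moreover, $\sigma(i)\in\{c_{a'},c_{b'}\}$ for all $i\in K$.

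The values of $\sigma$ show that the block of an exceptional edge of $Y$ meets the block of no other exceptional edge. If two exceptional edges of $X$ had nested blocks, the one with the larger block (either one, if the blocks are equal) would force the other into $T$. This proves the claim.

We can now specify $T$ in three steps. Choose its edges among the $c_i$ and $r_i$, in at most $2^{2\lambda+1}$ ways. For each block, state whether it has no exceptional edge, one in $X$, or one in $Y$, in at most $3^{2\lambda-1}$ ways. Then choose these edges, in at most $q^\lambda$ ways because their blocks are disjoint. □

**Lemma 6.** *Every outer approximation of $G_{h,q}$ has size at least $q^{\lambda(h+2)}$.*

*Proof.* Fix a level $j$, and let $K$ range over its blocks. For any choice of edges $y_K\in Y_K$, the set

$$X\cup\{r_i\mid\nu(i-1)<j\}\cup\{c_0\}\cup\{y_K\}_K$$

is a spanning tree. Indeed, the rim is split into $p_0$ and one path per block, and each piece receives one spoke. For any choice of edges $x_K\in X_K$, the set

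$$(X\setminus\{x_K\}_K)\cup\{r_1,\dots,r_\lambda\}\cup\{c_i\mid\nu(i)\ge j\}$$

is also a spanning tree, since each piece of the rim contains exactly one $p_i$ with $\nu(i)\ge j$. Both trees are closed, hence non-dominated.

Let $N$ be an outer approximation. These trees are bases of $N$, so Section 3.2 applies. At each level, every transversal of the sets $Y_K$ is independent in $N_Y$, and every transversal of the sets $X_K$ is independent in $N_X$.

We build independent sets of $N_Y$ level by level. Start with one edge of level $h$, in $q^\lambda$ ways. For $i=1,\dots,h$, extend the current set, of size $2^{i-1}$, by $2^{i-1}$ edges of level $h-i$. This level has $2^i$ sets $Y_K$, each of size $q^{\lambda/2^i}$. The span of an independent set of size $\rho$ meets at most $\rho$ of them, because partial transversals are independent. Adding the edges one at a time and then forgetting their order gives at least

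$$\frac1{(2^{i-1})!}\prod_{\rho=2^{i-1}}^{2^i-1}\Big((2^i-\rho)\,q^{\lambda/2^i}\Big)=q^{\lambda/2}$$

extensions. Different levels have disjoint edge sets, so $N_Y$ has at least $q^{\lambda(1+h/2)}$ independent sets. The same argument applies to $N_X$, and Lemma 4 concludes the proof. □

**Theorem 1.** *For every sufficiently large $t$, there is a fan with intervals of equal length and at most $t$ non-dominated spanning trees, all of whose outer approximations have size at least*

$$t^{\log\log t-O(\log\log\log t)}.$$

*Proof.* Let $h$ be the largest integer with $h2^h\le\log t$. Then $h=\log\log t-O(\log\log\log t)$, and we may assume $h\ge7$. Put $q=\lfloor t^{1/\lambda}/36\rfloor$. Since $t^{1/\lambda}\ge2^h$, we have $q\ge1$ and $q\ge t^{1/\lambda}/72$. Hence $q^\lambda\ge t/2^{7\lambda}\ge t^{1-7/h}$.

By Lemma 5, $G_{h,q}$ has at most $t$ non-dominated trees. By Lemma 6, its outer approximations have size at least $t^{(1-7/h)(h+2)}\ge t^{h-7}$. □

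### 4.2 Uniform matroids

The previous construction uses only scales that are powers of two. Uniform matroids, which model the selection problem of [3], allow us to use all scales.

**Theorem 2.** *For every sufficiently large $t$, there is a uniform matroid with intervals of equal length and at most $t$ non-dominated bases, all of whose outer approximations have size at least $t^{2\ln\ln t-O(1)}$.*

*Proof.* Put $\tau=t/\ln t$ and $k=\lfloor(\ln\tau)/3\rfloor$. For $1\le s\le k$, let

$$n_s=\lfloor s\tau^{1/s}/e\rfloor-2k.$$

On this range, $s\tau^{1/s}/e$ is decreasing and at least $e^2k\ge6k$. So $n_1\ge\dots\ge n_k$, and

$$\binom{n_s+2k}{s}\le\tau,\qquad n_s-s+1\ge\frac{s\tau^{1/s}}{2e}. \tag{3}$$

*Construction.* Take disjoint sets $X$ and $Y$ with chains $X=X_1\supseteq\dots\supseteq X_k$ and $Y=Y_1\supseteq\dots\supseteq Y_k$, where $|X_s|=|Y_s|=n_s$. The *depth* $d(z)$ of $z\in X\cup Y$ is the largest $s$ with $z\in X_s\cup Y_s$. Add elements $c_1,\dots,c_k$ and $r_1,\dots,r_k$, and take the uniform matroid of rank $|X|+k$. All intervals have length $2k$. For $x\in X$ and $y\in Y$, they are determined by

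$$\overline\omega_x=d(x)-k,\qquad\underline\omega_{c_i}=i-k,\qquad\overline\omega_{r_i}=k+1-i,\qquad\underline\omega_y=k+1-d(y).$$

Thus $x$ always dominates $y$, it dominates $c_i$ when $i>d(x)$, and $r_i$ dominates $y$ when $i>d(y)$. There are no other relations.

*Non-dominated bases.* These are the closed bases $B$. Suppose that $B$ meets $Y$, and let $s$ be the least depth in $B\cap Y$. Then $B$ contains $X$ and $r_{s+1},\dots,r_k$. Its $s$ other elements lie in $Y_s$ or among the $c_i$ and $r_i$. By (3), at most $k\tau$ closed bases meet $Y$.

Suppose that $X\not\subseteq B$, and let $s$ be the least depth in $X\setminus B$. The complement of $B$ contains $Y$ and $c_{s+1},\dots,c_k$. Its $s$ other elements lie in $X_s$ or among the $c_i$ and $r_i$. This again gives at most $k\tau$ bases. At most $\binom{2k}{k}\le\tau$ bases remain, so the total is at most $(2k+1)\tau\le t$.

*Outer approximations.* For all $s$-element sets $I\subseteq Y_s$ and $J\subseteq X_s$, the bases

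$$X\cup\{r_{s+1},\dots,r_k\}\cup I\qquad\text{and}\qquad(X\setminus J)\cup\{r_1,\dots,r_k\}\cup\{c_1,\dots,c_s\}$$

are closed. So, for any outer approximation $N$, all $s$-element subsets of $Y_s$ are independent in $N_Y$. An independent set of size $s-1$ then spans at most $s-1$ elements of $Y_s$.

Choose successively $y_s\in Y_s$ outside the span of $y_1,\dots,y_{s-1}$. Each resulting set arises at most $k!$ times. By (3), the number of independent sets of $N_Y$ is at least

$$\prod_{s=1}^k\frac{n_s-s+1}{s}\ \ge\ \frac{\tau^{1+1/2+\dots+1/k}}{(2e)^k}\ \ge\ \tau^{\ln k-1}.$$

The same holds for $N_X$. By Lemma 4, $N$ has at least $\tau^{2\ln k-2}=t^{2\ln\ln t-O(1)}$ bases. □

## 5 Approximation algorithms

We return to the setting of Section 3.1, and partition $E$ into

$$X=T_\varnothing\cap T_E,\qquad Y=E\setminus T_\varnothing,\qquad Z=T_\varnothing\setminus T_E.$$

By Lemma 2(c), $|Z|=|T_E\setminus T_\varnothing|\le\log t$. So $Z$ has at most $t$ subsets.

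### 5.1 Approximation by a matroid

The first algorithm removes greedy solutions one after another, in the manner of the forest decomposition of Nagamochi and Ibaraki [8].

> **Algorithm 1: peeling**
>
> 1. Put $Y_1=Y$. For $j=1,2,\dots$, put $I_j=\varphi(Y_j)$ and $Y_{j+1}=Y_j\setminus I_j$. Stop at the first $j$ with $I_j=\varnothing$.
> 2. Define $X_j$ and $J_j=\varphi^*(X_j)$ in the same way, starting from $X_1=X$.
> 3. Return the constraints $|B|=\operatorname{rank}(M)$, $|B\cap Y_j|\le|I_j|$ and $|X_j\setminus B|\le|J_j|$, for all computed sets $I_j$ and $J_j$, including the empty ones.

**Theorem 3.** *Let $M$ be a matroid with $t\ge2$ non-dominated bases. The sets $B$ satisfying the constraints of Algorithm 1 are the bases of an outer approximation of size at most $t^{2\ln\ln t+31}$. The algorithm uses $O(m)$ minimum basis computations.*

*Proof.* Every round but the last of each loop removes an element, which gives the number of computations. By Lemma 2(b) and its dual, every non-dominated basis satisfies the constraints.

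As $|B|$ is fixed, the constraint on $X_j$ is an upper bound on $|B\cap(E\setminus X_j)|$. The sets $Y_j$, $E\setminus X_j$ and $E$ form a chain, and capacities on a chain define a laminar matroid [4]. So we obtain an outer approximation.

We count the possible sets $I=B\cap Y$. Each $y\in I$ lies in some $I_j$, because the last constraint of step 1 has capacity zero. Write $j(y)$ for this index. By Lemma 2(b), $k=|I_1|\ge|I_2|\ge\cdots$, and in particular $|I|\le k$.

Let $j$ be the $s$-th largest index among the elements of $I$, counted with multiplicity. Then $s\le|I\cap Y_j|\le|I_j|$. So $I_1,\dots,I_j$ are disjoint entering sets of size at least $s$, and $j\le D_s$. It follows that

$$\prod_{y\in I}\psi(j(y))\le P:=\prod_{s=1}^k\psi(D_s).$$

The number of sets $I$ is therefore at most

$$P\sum_I\prod_{y\in I}\frac1{\psi(j(y))}\ \le\ P\prod_j\Big(1+\frac1{\psi(j)}\Big)^{|I_j|}\ \le\ Pe^{2k}\ \le\ t^{\ln\ln t+15},$$

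by Corollary 1. By duality, the same bound holds for the sets $X\setminus B$. There are at most $t$ sets $B\cap Z$, and these three sets determine $B$. □

### 5.2 Approximation by a graph

For spanning trees, we can reach the same order of magnitude by moving the edges of the graph. Loops and parallel edges are allowed in the result. The next lemma describes the permitted moves.

**Lemma 7.** *Let $M$ and $M'$ be matroids on $E$ with the same intervals, and let $e\in E$. They have the same basis $T_A$ for every $A\subseteq E$ if one of the following holds.*

*(a) $M\setminus e=M'\setminus e$ and $M/P=M'/P$, where $P$ is the set of elements that dominate $e$.*

*(b) $M/e=M'/e$ and $M\setminus P=M'\setminus P$, where $P$ is the set of elements dominated by $e$.*

*Proof.* The basis $T_A$ is determined by the ranks of the initial segments of $E$ sorted by $R_A$. In case (a), a segment avoiding $e$ has the same rank in both matroids, and so does $P$. A segment containing $e$ contains $P$, so its rank is determined by $M/P$ and the rank of $P$. Case (b) is dual. □

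Two edges are *in series* if they form a minimal cut-set. The algorithm maintains a collection of *threads*, which are paths of edges of $X$ whose inner vertices have degree two. The *load* of a vertex is the number of processed non-loop edges of $Y$ incident with it.

> **Algorithm 2: rewiring**
>
> **Phase 1.** Start with no thread. Process the edges $x\in X$ by decreasing upper bound. Let $G_x$ be the current graph without the edges dominated by $x$.
>
> - If $x$ is a bridge of $G_x$, contract $x$ and reinsert it as a pendant edge at the contracted vertex.
> - Otherwise, if $x$ is in series in $G_x$ with an edge $f$ of a thread, choose such an $f$ whose thread is longest. Contract $x$, subdivide $f$ into two edges $f$ and $x$, and add $x$ to this thread.
> - Otherwise, let $x$ form a new thread.
>
> **Phase 2.** Process the edges $y\in Y$ by increasing lower bound. The *$y$-components* are the components of the spanning subgraph formed by the edges that dominate $y$.
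>
> - If both ends of $y$ lie in one $y$-component, make $y$ a loop at one of its ends.
> - Otherwise, move each end of $y$ to a vertex of maximum load in its $y$-component. An end that already has maximum load stays in place.
>
> Return the resulting graph $H$.

The moves of Phase 1 satisfy Lemma 7(b). Indeed, contracting $x$ gives the same graph before and after the move. The matroid of $G_x$ is determined by its contraction and by the fact that $x$ is a bridge, or is in series with $f$. The moves of Phase 2 satisfy Lemma 7(a), since ends move only inside $y$-components.

All intermediate graphs thus have the same trees $T_A$, hence the same entering and leaving sets. In particular, $X$ remains a forest.

**Lemma 8.** *The spanning trees of $H$ have at most $\prod_{s=1}^{k^*}(2D_s^*)^3$ distinct intersections with $X$.*

*Proof.* Inner vertices of threads and leaves of the inserted pendant edges meet only processed edges of $X$. They are never involved in a later contraction. They have load zero, so they receive no edge in Phase 2. A spanning tree of $H$ therefore contains the pendant edges and omits at most one edge per thread. If the threads have lengths $b_1\ge b_2\ge\cdots$, there are at most $\prod_j(1+b_j)$ intersections.

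Fix $i$, and let $A$ consist of the $i$-th edge added to each thread of length at least $i$. We first show that every subset of $A$ with at most two edges is leaving. An edge $x\in A$ was not a bridge of $G_x$, so $x\notin T_{E\setminus\{x\}}$.

Now let $x'\in A$ be processed before $x$. When $x$ was processed, the thread of $x'$ had length at least $i$. The choice rule implies that $x$ was not in series with $x'$ in $G_x$. So $x$ lay on a cycle of $G_x$ avoiding $x'$, and it is the heaviest edge of this cycle under $R_{E\setminus\{x,x'\}}$. Likewise, $x'$ lay on a cycle of $G_{x'}$, and it is the heaviest edge of that cycle because $\overline\omega_x<\overline\omega_{x'}$. Hence $T_{E\setminus\{x,x'\}}$ avoids both edges.

Next, let $S=T_E\cup T_{E\setminus A}$. This connected graph has cyclomatic number $g=|\varphi^*(A)|$. For $B\subseteq A$ with $|B|\le2$, the tree $T_{E\setminus B}$ avoids $B$, and it is contained in $S$ by (1). So contracting $S\setminus A$ in $S$ gives a graph that remains connected after the deletion of at most two edges.

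Let $v$ be its number of vertices, so that $|A|-v+1\le g$. Either $v=1$, or all degrees are at least three and $v\le2|A|/3$. In both cases, the leaving set $\varphi^*(A)\subseteq A$ has size $g\ge|A|/3$.

Taking $i=1,\dots,b_j$ gives $b_j$ disjoint leaving sets of size at least $\lceil j/3\rceil$. Hence $\lceil j/3\rceil\le k^*$ and $1+b_j\le2D^*_{\lceil j/3\rceil}$. Multiplying over $j$ proves the lemma. □

**Lemma 9.** *The spanning trees of $H$ have at most $\prod_{s=1}^k(3D_s)^2$ distinct intersections with $Y$.*

*Proof.* Let $d_1\ge d_2\ge\cdots$ be the positive final loads. The edges of a forest can be assigned injectively to incident vertices. So $Y$ contains at most $\prod_j(1+d_j)$ forests.

No move of Phase 2 changes the vertex sets of the $y$-components: if the moved edge dominates $y$, then so do the edges that dominate it. These partitions become coarser as $\underline\omega_y$ increases.

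Fix $i$, and let $V_i$ be the set of vertices of final load at least $i$. For $v\in V_i$, let $e_v$ be the edge that brought its load to $i$. Let $K_v$ be the $e_v$-component containing $v$.

The sets $K_v$ are pairwise disjoint. To see this, suppose that $v\ne w$, that $K_v$ meets $K_w$, and that $e_v$ is processed no later than $e_w$. Then $K_v\subseteq K_w$. The ends of $e_w$ lie in different $e_w$-components, so $e_v\ne e_w$. Thus $v$ already had load at least $i$ when $e_w$ was attached to $w$, which had load $i-1$. This contradicts the choice of $w$.

Draw an arc $v\to w$ on $V_i$ if $e_v$ is processed no later than $e_w$ and its end other than $v$ lies in $K_w$. There are no loops, and each vertex has at most one outgoing arc. On a directed cycle all edges $e_v$ coincide, so the cycle has length two. The underlying simple graph is therefore a forest. It has a stable set $U$ with $|U|\ge|V_i|/2$.

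The edges $e_v$ with $v\in U$ are distinct, since equal edges would give an arc. Let $I$ be their set, and let $w\in U$. Under $R_I$, an edge lighter than $e_w$ either dominates $e_w$ or is an earlier edge of $I$. Neither kind has exactly one end in $K_w$, whereas $e_w$ does. So $e_w\in T_I$, and $I$ is entering.

Taking $i=1,\dots,d_j$ gives $d_j$ entering sets of size at least $\lceil j/2\rceil$. An edge occurs in at most two of them, once for each end. Hence $\lceil j/2\rceil\le k$ and $1+d_j\le1+2D_{\lceil j/2\rceil}\le3D_{\lceil j/2\rceil}$. Multiplying over $j$ proves the lemma. □

**Theorem 4.** *Let $G$ be a connected graph with $t\ge2$ non-dominated spanning trees. Algorithm 2 computes in polynomial time a multigraph $H$ on the same edge set, with $\mathcal T(H,\Omega)=\mathcal T(G,\Omega)$ and at most $t^{5\ln\ln t+68}$ spanning trees.*

*Proof.* Each edge is processed at most once, using $O(m)$ connectivity computations. The equality follows from Lemma 7. A spanning tree is determined by its intersections with $X$, $Y$ and $Z$. By Lemmas 8 and 9, and by Corollary 1 and its dual, the number of spanning trees is at most

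$$8^{k^*}\,9^k\,t^{5(\ln\ln t+12)}\cdot t\ \le\ t^{5\ln\ln t+68}.\qquad□$$

**Corollary 2.** *For $t\ge 2$, the reduce method applied to $H$ enumerates $\mathcal T(G,\Omega)$ in time $t^{5\ln\ln t+68}m^{O(1)}$. No method that tests all the bases of one outer approximation runs in time polynomial in $m$ and $t$, even on fans.*

*Proof.* Spanning trees can be listed in polynomial time per tree, and Lemma 1 tests each of them. For the second claim, the fans of Theorem 1 have $m\le2\lambda+1+2(h+1)\lambda q^\lambda=O(t)$ edges, while their outer approximations have size superpolynomial in $t$. □

## 6 Conclusions

The outer approximation of [1] can be exponentially larger than the set of non-dominated spanning trees. Moving edges reduces its size to $t^{O(\log\log t)}$, and in the worst case no matroid does better than $t^{\Omega(\log\log t)}$. Over all input matroids, Theorems 2 and 3 give the worst-case size $t^{2\ln\ln t+O(1)}$.

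Two questions remain. For graphs, we have not determined the best constant in front of $\ln\ln t$ in the exponent: it lies between $1/\ln2\approx1.44$ and $2$. It would also be useful to know how many matroids are needed if their union is to contain all non-dominated trees and have polynomial size.

## References

1. Tom Davot, Sébastien Destercke, and David Savourey. On the enumeration of non-dominated spanning trees with imprecise weights. In *ECSQARU*, 2023.
2. Tom Davot, Tuan-Anh Vu, Sébastien Destercke, and David Savourey. On the enumeration of non-dominated matroids with imprecise weights. *International Journal of Approximate Reasoning*, 2024.
3. Sébastien Destercke and Romain Guillaume. Necessary and possibly optimal items in selecting problems. In *IPMU*, pages 494–503, 2022.
4. Tara Fife and James Oxley. Laminar matroids. *European Journal of Combinatorics*, 62:206–216, 2017.
5. David R. Karger, Philip N. Klein, and Robert E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 42(2):321–328, 1995.
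6. Adam Kasperski and Paweł Zieliński. On combinatorial optimization problems on matroids with uncertain weights. *European Journal of Operational Research*, 177(2):851–864, 2007.
7. Arturo I. Merino and José A. Soto. The minimum cost query problem on matroids with uncertainty areas. In *ICALP*, 2019. arXiv:1904.11668.
8. Hiroshi Nagamochi and Toshihide Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica*, 7:583–596, 1992.
9. James Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.
10. Sven de Vries and Rakesh V. Vohra. Matroidal approximations of independence systems. arXiv:1906.06217, 2019.
11. Hande Yaman, Oya Ekin Karaşan, and Mustafa Ç. Pınar. The robust spanning tree problem with interval data. *Operations Research Letters*, 29(1):31–40, 2001.
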